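# Near-Optimal Compressive Sensing with Slepian Functions on Latitudinal Belts of the Rotation Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a band-limited function on $\mathrm{SO}(3)$ from samples in a latitudinal belt, when the function is $s$-sparse or compressible in the belt's $N$ Slepian functions. Valdez, Yuffa, and Wakin showed that $N^{1/2}s/\lambda_c$ samples suffice, up to logarithms, once the Slepian functions with concentration below $\lambda_c$ are discarded. We prove that $\min\{N^{1/6}s,\sqrt{Ns}\}$ samples from an explicit density suffice, again up to logarithms. No cutoff is needed, and the constants do not depend on the belt. For every fixed belt and all $s\le N^{1/2}$, this rate is optimal up to logarithms among all sampling patterns and all robust recovery methods. The main tool is a pointwise bound on the Slepian functions that does not involve their concentrations.

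## I. Introduction

The radiation pattern of an antenna or loudspeaker is commonly computed from probe measurements on a surrounding sphere [2]. These measurements are samples of a series of $N$ Wigner $D$-functions on $\mathrm{SO}(3)$. A full scan is slow, and mounting hardware often confines the probe to a belt $R$ of polar angles. It is therefore useful to know how few samples in $R$ determine the field there.

Compressive sensing (CS) recovers an $s$-sparse expansion in an orthonormal system bounded by $K$ from about $K^2s$ random samples [3]. The bound $K$ can often be lowered by changing the sampling density and preconditioning, an idea of Rauhut and Ward [4]. Using an inequality from [6], Bangun *et al.* [5] obtained the rate $N^{1/6}s$, up to logarithms, for Wigner $D$-functions. That guarantee and the on-grid guarantee of [7] require access to the whole group.

Valdez, Yuffa, and Wakin [1] treated belts by passing to the rotation group Slepian functions (RGSFs), which are orthogonal on $R$. They bound a preconditioned RGSF of concentration $\lambda$ by $CN^{1/4}/\sqrt\lambda$. Their main result [1, Thm. 6] therefore discards all RGSFs with $\lambda<\lambda_c$ and requires
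$$M\ge C\lambda_c^{-1}N^{1/2}s\ln^4N \tag{1}$$
samples. To our knowledge, this is the best previous guarantee on a belt.

Related work includes that of Gosse [9] on prolate functions on an interval and that of Burq *et al.* [8] on eigenfunctions of surfaces of revolution. Both concern eigenfunctions of a fixed differential operator. For Slepian functions on the sphere, such an operator is available for polar caps and for belts symmetric about the equator [10], [11]. We know of none for a general belt.

### A. Approach and Contributions

We show that every RGSF solves a second-order differential equation of its own, whose coefficient is a rational function of bounded degree with no pole inside the belt. This structure alone bounds the RGSF and limits how many RGSFs can be large at one point. It leads to three results.

1. With an explicit sampling density, (1) can be replaced by
$$M\ge C\min\{N^{1/6}s,\sqrt{Ns}\}\ln^3N \tag{2}$$
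for every cutoff, including $\lambda_c=0$ (Theorem 4). The failure probability is at most $e^{-\ln^3N}$, and one more logarithm gives that of [1].
2. With the sampling distribution of [1] unchanged, the factor $N^{1/2}/\lambda_c$ can be replaced by $N^{1/3}\ln(e/\lambda_c)$ (Theorem 4).
3. For $s\le N^{1/2}$, every robust method needs at least a constant times $N^{1/6}s/\sqrt{\ln N}$ samples (Theorem 5). This covers the whole range in which (1) allows fewer than $N$ samples.

Several tools are borrowed. The differential equation comes from Laguerre's Wronskian method for semi-classical orthogonal polynomials; see Magnus [12]. Lemma 8 is a uniform version of classical turning-point estimates, which were brought to CS in [8]. Theorem 3 combines Maurey's method and a dyadic decomposition, as in [13]–[15], with a PAC-Bayesian margin argument [16]. Lemma 9 adapts the classical separation argument for quadrature nodes [17]. All proofs are in the supplementary material, Sections VI and VII.

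### B. Notation

The letters $C,c$ denote positive constants that may change between occurrences. They are absolute unless stated otherwise, and $F\asymp G$ means $cG\le F\le CG$. We write $\|\cdot\|_J$ for the $L_2$ norm on a set $J$, and $\mathcal P_d$ for the real polynomials of degree at most $d$. For vectors, $X\cdot z=\sum_kX_kz_k$, and $\sigma_s(z)_1$ is the $\ell_1$ distance from $z$ to the $s$-sparse vectors.

## II. Background

### A. Spherical Field Measurements

Let $n_{\max}\ge1$ be the band-limit and $L=n_{\max}+1$. There are $N=L(4L^2-1)/3\asymp L^3$ Wigner $D$-functions $D_n^{\mu m}$ with $|\mu|,|m|\le n\le n_{\max}$. We take them orthonormal for $\sin\beta\,d\alpha\,d\beta\,d\gamma$. The unknown function $f$ has Wigner coefficients $a\in\mathbb C^N$, and we observe
$$y_j=f(\alpha_j,\beta_j,\gamma_j)+\eta_j,\qquad j=1,\dots,M. \tag{3}$$
The points lie in $R=\{\Theta_1\le\beta\le\Theta_2\}$, where $\Theta_1<\Theta_2$ and $R\ne\mathrm{SO}(3)$. Polar caps are allowed. We set
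$$x=\cos\beta,\qquad I=[x_-,x_+]=[\cos\Theta_2,\cos\Theta_1],\qquad g(x)=(x_+-x)(x-x_-).$$

### B. Slepian Functions on a Latitudinal Belt

The RGSFs are the eigenfunctions of the form $\|f\|_R^2$ relative to $\|f\|_{\mathrm{SO}(3)}^2$. This eigenproblem splits into $(2L-1)^2$ real symmetric blocks indexed by $(\mu,m)$ [1, Sec. II-B]. By the Jacobi polynomial form of the Wigner functions [5], the RGSFs of a block are
$$\phi=\frac{e^{-\mathrm i\mu\alpha-\mathrm im\gamma}}{2\pi}u(x),\qquad u=\sqrt w\,p,\qquad w=(1-x)^{|m-\mu|}(1+x)^{|m+\mu|}. \tag{4}$$
Here $p\in\mathcal P_d$ with $d=n_{\max}-\max(|m|,|\mu|)$. The eigenvalue equation for the concentration $\lambda\in(0,1)$ reads
$$\int_{-1}^1pq\,w\,(1_I-\lambda)\,dx=0\qquad\text{for all }q\in\mathcal P_d. \tag{5}$$
We normalize on $R$. Thus the profiles $u_0,\dots,u_d$ of a block are orthonormal on $I$, and $\int_{-1}^1u^2=1/\lambda$.

We use two probability densities on $I$:
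$$\rho_\star(x)=c_0|I|^{1/2}g(x)^{-3/4},\qquad \rho_0(x)=\frac{1}{(\Theta_2-\Theta_1)\sqrt{1-x^2}}, \tag{6}$$
where $c_0^{-1}=\int_0^1(t(1-t))^{-3/4}dt$. The second makes $\beta$ uniform, as in [1]. The following bounds replace [1, Prop. 1].

**Proposition 1.** For every belt, every block, and every interior point $x$ of $I$, the $k$th largest of $u_0(x)^2,\dots,u_d(x)^2$ is at most
$$C\sqrt{L/k}\;\rho_\star(x). \tag{7}$$
In particular, $|u|/\sqrt{\rho_\star}\le CN^{1/12}$ for every RGSF.

*Proof:* See Section VII-A.

**Proposition 2.** An RGSF of concentration $\lambda$ satisfies, in the interior of $I$,
$$u^2\le CL\min\{\ln(e/\lambda),L\}\,\rho_0. \tag{8}$$

*Proof:* See Section VII-B.

## III. A Guarantee for Structured Random Matrices

Standard guarantees use only the largest entry of a measurement row. To exploit the decay in (7), we need one that uses the $s$ largest entries together. For rows with entries bounded by $K$ and $\Gamma=K^2s$, the next result follows from [15, Thm. 1.1].

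**Theorem 3 (Lower Isometry Bound).** Let $X$ be a complex random vector of dimension at most $N$ with $\mathbb E|X\cdot z|^2=\|z\|_2^2$ for all $z$. Suppose that, almost surely, $\sum_{k\in S}|X_k|^2\le\Gamma$ whenever $|S|\le s$. Let $A$ have $M$ independent rows distributed as $X/\sqrt M$, and let $0<\zeta<1$. If
$$M\ge C\Gamma\left(\ln^2(2\Gamma)\ln(2N)+\ln(1/\zeta)\right), \tag{9}$$
then, with probability at least $1-\zeta$,
$$\|Az\|_2\ge\tfrac18\|z\|_2\quad\text{whenever}\quad\|z\|_1\le4\sqrt s\,\|z\|_2. \tag{10}$$

*Proof:* See Section VII-C.

## IV. Compressive Sensing on the Belt $R$

### A. The Preconditioned Inverse Problem

We use the partition of the inverse problem introduced in [1]. The ingredients are as follows.

1. The vector $a'$ holds the coefficients of $f=\sum_ka_k'\phi_k$, and $E_{R^c}=\|f\|_{R^c}^2$.
2. For a cutoff $\lambda_c\in[0,1)$, the part $a_1'$ holds the coefficients with $\lambda_k\ge\lambda_c$, and $a_2'$ holds the rest.
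3. The matrices $\Phi_1',\Phi_2'$ contain the sampled values of the corresponding RGSFs, and $\eta'=\eta+\Phi_2'a_2'$.
4. The angles $\alpha_j,\gamma_j$ are uniform on $[0,2\pi)$, and $\cos\beta_j$ has density $\rho$. All are independent.
5. The diagonal preconditioner is $P_{jj}=2\pi\rho(\cos\beta_j)^{-1/2}$.

Then (3) becomes
$$Py=P\Phi_1'a_1'+P\eta'. \tag{11}$$
We set $\widehat a_2'=0$ and use quadratically constrained basis pursuit,
$$\widehat a_1'\in\arg\min\left\{\|z\|_1:\|Py-P\Phi_1'z\|_2\le\sqrt M\epsilon\right\}. \tag{12}$$
Let $\widehat f$ be the resulting function and $\widehat a$ its Wigner coefficients.

### B. A Sufficient Number of Measurements

**Theorem 4 (Sparse Recovery on a Belt).** Let $1\le s\le N$ and $0<\zeta<1$. Put
$$\Gamma=\begin{cases}\min\{N^{1/6}s,\sqrt{Ns}\},&\rho=\rho_\star,\ 0\le\lambda_c<1,\\[2pt] N^{1/3}\ln(e/\lambda_c)\,s,&\rho=\rho_0,\ 0<\lambda_c<1,\end{cases} \tag{13}$$
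and suppose that
$$M\ge C\,\Gamma\left(\ln^3N+\ln(1/\zeta)\right). \tag{14}$$
With probability at least $1-\zeta$, the following hold simultaneously for all $f,\eta,\epsilon$ with $\|P\eta'\|_2\le\sqrt M\epsilon$. Write $\mathcal E=\sigma_s(a_1')_1/\sqrt s+16\epsilon$.

(i) The error on the belt satisfies
$$\|f-\widehat f\|_R^2\le\mathcal E^2+\frac{\lambda_c}{1-\lambda_c}E_{R^c}.$$

(ii) If $\lambda_c>0$, the Wigner coefficients satisfy
$$\|a-\widehat a\|_2^2\le\frac{\mathcal E^2}{\lambda_c}+\frac{E_{R^c}}{1-\lambda_c}.$$

(iii) The discarded part satisfies $\|P\Phi_2'a_2'\|_\infty^2\le CNE_{R^c}/(1-\lambda_c)$.

*Proof:* See Section VII-D.

*Remark 1.* With $\rho_\star$ and $\lambda_c=0$, nothing is discarded and
$$\|f-\widehat f\|_R\le\sigma_s(a')_1/\sqrt s+16\epsilon.$$
The field need not be concentrated on $R$. Every $s$-sparse RGSF series is recovered exactly from noiseless data. Moreover, (2) allows $M<N$ for $s$ up to $cN/\ln^6N$.

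*Remark 2.* Since $g\le|I|^2$ and $g\le1-x^2$ on $I$, both densities give $P_{jj}\le C\sqrt{\sin\beta_j}$. The noise hypothesis of [1] therefore implies ours, up to a constant. The coefficient estimate in [1, Thm. 6(ii)] follows from (i) by the triangle inequality on $R^c$, so it also holds under (14). That estimate involves the energy of $\widehat f$ on $R^c$, whereas (ii) does not.

*Remark 3.* If $f$ is known to lie in $B$ given blocks and (12) is restricted to them, the proof gives $\Gamma=\sqrt{Ls\min\{s,B\}}$ for $\rho_\star$. This covers $\mu=\pm1$ probes and Slepian functions on belts of the sphere ($\mu=0$), where $B\asymp L$.

### C. A Necessary Number of Measurements

**Theorem 5 (Lower Bound for Every Sampling Pattern).** Fix a belt $R$ and $b>0$. There are $c,L_0>0$, depending only on $R$ and $b$, with the following property. Let $L\ge L_0$, $1\le s\le N^{1/2}$, and
$$M\le c\,N^{1/6}s/\sqrt{\ln N}.$$
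For any $M$ points of $R$, there is a combination $f$ of at most $s$ RGSFs with $\|f\|_R=1$ and $|f|\le N^{-b}$ at all $M$ points. Each of these RGSFs has concentration at least $1-e^{-cL}$.

*Proof:* See Section VII-E.

*Remark 4.* Both $f$ and $-f$ are consistent with zero data at noise level $N^{-b}$. Any recovery method thus has error at least $1$ on $R$ for one of them. Since $E_{R^c}$ is exponentially small, a guarantee of the form (i) is impossible with this many samples, for any fixed cutoff and large $L$.

## V. Conclusion

For $s\le N^{1/2}$, uniform robust recovery of $s$-sparse RGSF series on a fixed belt takes $N^{1/6}s$ samples, up to logarithms. This equals the rate obtained in [5] with access to the whole group. The concentration cutoff is needed only to control extrapolation to $R^c$. We do not claim that the logarithmic factors are optimal, or that (2) is optimal for $s>N^{1/2}$.

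---

# Supplementary Material

## VI. Derivations of the RGSF Estimates

For an interior point $x$ of $I$, put
$$\delta=\min\{x-x_-,\,x_+-x\},\qquad\kappa=L\sqrt{\delta/|I|}.$$
Then $\delta|I|/2\le g(x)\le\delta|I|$, so $\rho_\star(x)\asymp\delta^{-1}\sqrt{\kappa/L}$. We also use Nikolskii's inequality [18, Ch. 4]: for an interval $J$ and a polynomial $q$ of degree less than $k$,
$$\max_J|q|\le Ck^2|J|^{-1}\int_J|q|. \tag{15}$$

### A. Growth Near the Belt

**Lemma 6.** Let $q\in\mathcal P_d$ and $F=wq^2$, with $\int_IF=1$. Then $\delta F(x)\le C\kappa$, and $\delta|F(z)|\le C\kappa e^{3\kappa}$ for complex $z$ with $|z-x|\le\delta/2$. Moreover, $\delta\sum_ju_j(x)^2\le C\kappa$.

*Proof:* The function $F$ is a polynomial of degree at most $2n_{\max}$. Write $z=(x_++x_-)/2+(|I|/2)\cos t$. Then $T(t)=F(z)(|I|/2)\sin t$ is a trigonometric polynomial of degree less than $2L$ with $\int_{-\pi}^\pi|T|=2$. Its Fourier coefficients are at most $1/\pi$ in modulus. Hence
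$$|F(z)|\,|g(z)|^{1/2}=|T(t)|\le2Le^{2L|\operatorname{Im}t|}.$$
On the disc, $|g|\ge\delta|I|/8$. Integrating $|dt/dz|=|g|^{-1/2}$ from $x$ gives $|\operatorname{Im}t|\le\sqrt{2\delta/|I|}$, and $t$ is real at $x$. This proves the first two claims. For the last, apply the first to the normalization of $\sum_ju_j(x)u_j$. ∎

### B. A Differential Equation for Each RGSF

**Lemma 7.** Let $u=\sqrt w\,p$ be an RGSF profile. There is a real affine function $\ell$, positive in the interior of $I$, with the following property. Put $W=\ell/((1-z^2)g)$ and $Z=(1-z^2)g\ell$. Then $\psi=u/\sqrt W$ solves $\psi''+V\psi=0$, where $Z^2V\in\mathcal P_8$.

*Proof:* Let $h=1_I-\lambda$ on $[-1,1]$ and $h=0$ elsewhere. Write $\mathcal C[F](z)=\int F(x)(z-x)^{-1}dx$, and define
$$Q=\mathcal C[pwh],\qquad W=pQ'-p'Q-\frac{w'}{w}pQ.$$
We show that this $W$ has the stated form.

Since $pwh\ne0$, we have $Q\ne0$. By (5), $Q$ vanishes at infinity to some exact order $k\ge d+2$. Therefore $W=O(z^{-3})$. Also $W/(pQ)\sim-(k+\deg p+\deg w)/z$, so $W\ne0$.

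Applying (5) to the divided differences of $p$ and $p'$ gives $pQ=\mathcal C[p^2wh]$ and $p'Q=\mathcal C[pp'wh]$. Furthermore, $\mathcal C[F]'=\mathcal C[F']$ with $F'$ the distributional derivative. From $W=(pQ)'-2p'Q-(w'/w)pQ$ we obtain
$$W=\mathcal C[p^2wh']+\int p^2wh\,\frac{(w'/w)(x)-(w'/w)(z)}{z-x}\,dx.$$
The distribution $h'$ consists of point masses at $x_\pm$ and $\pm1$. The fraction equals
$$\frac{|m-\mu|}{(x-1)(z-1)}+\frac{|m+\mu|}{(x+1)(z+1)}.$$
Each nonzero term is integrable against $w$, because $w$ then vanishes at the relevant endpoint. Thus, for real $c_1,c_2$,
$$W=\frac{u(x_-)^2}{z-x_-}+\frac{u(x_+)^2}{x_+-z}+\frac{c_1}{z-1}+\frac{c_2}{z+1}. \tag{16}$$
It follows that $\ell=(1-z^2)gW$ is a nonzero real polynomial. It is affine because $W=O(z^{-3})$. By (16),
$$\ell(x_\pm)=(1-x_\pm^2)\,|I|\,u(x_\pm)^2\ge0,$$
which also holds if $x_+=1$ or $x_-=-1$. Hence $\ell>0$ in the interior of $I$.

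Since $\psi^2=wp^2/W$ is rational, $\psi'/\psi$ is rational, has simple poles, and is $O(1/z)$. So $V=-\psi''/\psi$ is rational and $O(z^{-2})$. Its poles have order at most two and lie among the zeros of $pZ$.

It remains to exclude poles where $p=0$ and $Z\ne0$. The function $Q$ is a polynomial plus polynomial multiples of logarithms centered at $x_\pm,\pm1$, so it continues analytically to such a point. There $\psi$ and $\widetilde\psi=Q/\sqrt{wW}$ are holomorphic, with constant Wronskian $\pm1$ by the definition of $W$. Thus $\widetilde\psi\ne0$ at the point, and $V=-\widetilde\psi''/\widetilde\psi$ is regular there. Since $\deg Z\le5$, we conclude that $Z^2V\in\mathcal P_8$. ∎

### C. A Uniform Turning-Point Estimate

On any interval $J$ we have the standard interpolation inequality
$$\|\psi'\|_J\le C\left(|J|^{-1}\|\psi\|_J+|J|\,\|\psi''\|_J\right). \tag{17}$$
Suppose $\psi$ is real, $\psi''+V\psi=0$, $|V|\le C\Omega^2$ on $J$, and $|J|\asymp1/\Omega$. By Gronwall's inequality, $\Omega\psi^2+\psi'^2/\Omega$ varies by a bounded factor on $J$. Averaging and using (17) gives
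$$\Omega\psi^2+\psi'^2/\Omega\asymp\Omega^2\|\psi\|_J^2\quad\text{throughout }J. \tag{18}$$

**Lemma 8.** Let $\nu\ge1$, and let $V\in C^2[-2,2]$ be real with $|V|,|V'|,|V''|\le\nu^2$. Put
$$\omega=\max\{|V|^{1/2},|V'|^{1/3},\nu^{1/2}\}.$$
Every real solution of $\psi''+V\psi=0$ with $\|\psi\|_{[-2,2]}\le1$ satisfies $\omega(0)\psi(0)^2\le C\nu$.

*Proof:* Taylor's formula gives
$$|V(\xi+t)|\le\omega(\xi)^2\left(1+|t|\omega(\xi)\right)^2. \tag{19}$$

*1) Oscillatory points.* Call $\xi\in[-1,1]$ oscillatory if $V(\xi)=\omega(\xi)^2$. We claim that $H=V^{1/2}\psi^2+V^{-1/2}\psi'^2$ is at most $C\nu$ at such a point.

Let $V_0=V(\xi)$ and $V_1=V'(\xi)$. By reflection assume $V_1\ge0$. We have $V_0\ge\nu$ and $V_1\le V_0^{3/2}$. Set
$$r=\tfrac12\max\{\sqrt{V_0}/\nu,\;V_1/\nu^2\}\le\tfrac12,\qquad U(t)=V_0+V_1t.$$
Then $\nu r^2\ge1/4$ and $2\nu^2r^2\le U(r)\le6\nu^2r^2$. For $0\le t\le r$ we have $\nu^2t^2\le U(t)/2$, and therefore
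$$|V(\xi+t)-U|\le U/4,\qquad V'(\xi+t)^2\le2V_1^2+\nu^2U\le3U^3.$$
It follows that
$$\int_\xi^{\xi+r}\left(\frac{|V''|}{V^{3/2}}+\frac{V'^2}{V^{5/2}}\right)\le C\int_0^r\left(\frac{\nu^2}{U^{3/2}}+\frac{V_1^2}{U^{5/2}}\right)\le C\left(\frac{\nu^2r}{V_0\sqrt{U(r)}}+\frac{V_1}{V_0^{3/2}}\right)\le C.$$

In the variable $\theta=\int\sqrt V$, the function $Y=V^{1/4}\psi$ solves $Y_{\theta\theta}+(1+\varepsilon)Y=0$, where
$$\varepsilon=-\tfrac14V''V^{-2}+\tfrac5{16}V'^2V^{-3}.$$
We have just shown that $\int|\varepsilon|\,d\theta\le C$. By Gronwall's inequality, $Y^2+Y_\theta^2$ varies by a bounded factor on $[\xi,\xi+r]$. It is comparable to $H$ because $|V'|\le CV^{3/2}$.

On $[\xi+r/2,\xi+r]$ we have $V\asymp(\nu r)^2$. Split this interval into $\lceil\nu r^2\rceil$ equal pieces. By (18) with $\Omega=\nu r$, each contributes at least $cH(\xi)/(\nu r)^2$ to $\int\psi^2$. Summing gives $H(\xi)\le C\nu$.

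*2) Reduction to oscillatory points.* Let $\xi$ maximize $G=(1-|\xi|)^2\omega\psi^2$ on $[-1,1]$. It suffices to show $G(\xi)\le C\nu$, and we may assume $G(\xi)>0$. Write $\Omega=\omega(\xi)$.

By (18) and (19), $\Omega\psi(\xi)^2\le C\Omega^2$. This settles the cases $\Omega\le100\sqrt\nu$ and $(1-|\xi|)\Omega\le400$. Otherwise, for $|t|\le400/\Omega$, we have $\xi+t\in[-1,1]$ and
$$|V(\xi+t)-V(\xi)-V'(\xi)t|\le10^{-3}\Omega^2,\qquad|V'(\xi+t)|\le2\Omega^3.$$

Suppose $|V'(\xi)|\ge\Omega^3/100$. Moving a distance $400/\Omega$ in the direction of increasing $V$, we reach a point where $2\Omega^2\le V\le402\Omega^2$. This point is oscillatory. Part 1) and (18) give $\Omega\psi(\xi)^2\le C\nu$.

Suppose instead $|V'(\xi)|<\Omega^3/100$, so that $|V(\xi)|=\Omega^2$. If $V(\xi)>0$, part 1) applies. If $V(\xi)<0$, then $V\le-(0.9\Omega)^2$ within distance $1/\Omega$ of $\xi$. Move this distance in a direction in which the initial derivative of $|\psi|$ is nonnegative. By comparison, $|\psi|$ grows by a factor of at least $\cosh0.9$. Then $G$ grows by a factor of at least $(399/400)^2(0.9)\cosh^2(0.9)>1$, contradicting maximality. ∎

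### D. The Most Concentrated RGSF of a Block

**Lemma 9.** Let $|\mu|\le m$, and let $u$ be the profile of largest concentration in block $(\mu,m)$. Then $u$ has no zero in the interior of $I$, and there $S_{\mu m}=u'/u$ satisfies

(a) $S_{\mu m}'\le-m/4$;

(b) $\left|S_{\mu m}(x)-\dfrac{\mu-mx}{1-x^2}\right|\le d/\delta$;

(c) $|S_{\mu+2,m}(x)-S_{\mu m}(x)|\le7/\delta$, provided $\mu+2\le m$.

*Proof:* Define $\mathcal L(G)=\int_{-1}^1Gw-\lambda^{-1}\int_IGw$. For $q\in\mathcal P_d$ we have $\mathcal L(pq)=0$ and $\mathcal L(q^2)\ge0$. Equality in the latter holds exactly on the top eigenspace.

Suppose $p=(x-z)q$ with $z$ interior to $I$. For small $\theta>0$, the quadratic $(x-z)^2+\theta g$ is positive on $\mathbb R$, so it is a sum of two squares of affine functions. Therefore
$$0\le\mathcal L(p^2+\theta gq^2)=\theta\mathcal L(gq^2).$$
But $g\,(1-\lambda^{-1}1_I)<0$ almost everywhere on $[-1,1]$, a contradiction. So no nonzero element of the top eigenspace vanishes inside $I$, and that space is one-dimensional. Thus $\mathcal L(q^2)>0$ for all $q\in\mathcal P_d\setminus\mathbb Rp$.

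If $p$ had a multiple or nonreal zero $z$, we could write $p=((x-\operatorname{Re}z)^2+(\operatorname{Im}z)^2)q$ and obtain $0=\mathcal L(pq)>0$. If $\deg p\le d-2$, then $0=\mathcal L(p\cdot x^2p)>0$. Hence $p$ has $d-1$ or $d$ zeros $z_i$, all real, simple, and outside the interior of $I$. Parts (a) and (b) now follow from
$$S_{\mu m}=\frac{w'}{2w}+\sum_i\frac1{x-z_i},\qquad\frac{w'}{2w}=\frac{m+\mu}{2(1+x)}-\frac{m-\mu}{2(1-x)}=\frac{\mu-mx}{1-x^2}.$$

For (c), mark block $(\mu+2,m)$ with tildes. The term $w'/(2w)$ changes by $2/(1-x^2)\le2/\delta$. It remains to show
$$\left|\sum_i\frac1{x-z_i}-\sum_i\frac1{x-\widetilde z_i}\right|\le\frac5\delta. \tag{20}$$
This is immediate for $d\le1$, so let $d\ge2$.

Division by $p$ gives the quadrature rule $\mathcal L(G)=\sum_i\theta_iG(z_i)$ on $\mathcal P_{2d-1}$. If $l_i$ are the Lagrange polynomials of the nodes, then $\theta_i=\mathcal L(l_i^2)>0$. Put $w_*=(1+x)^2w=(1-x)^2\widetilde w$. Apply the two rules to $(1+x)^2G$ and $(1-x)^2G$, respectively, and subtract. We find that the signed measure
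$$\sum_i\theta_i(1+z_i)^2[z_i]-\sum_i\widetilde\theta_i(1-\widetilde z_i)^2[\widetilde z_i]+(\lambda^{-1}-\widetilde\lambda^{-1})w_*1_I\,dx$$
annihilates $\mathcal P_{2d-3}$. Here $[z]$ is the unit mass at $z$.

If this measure is zero, the two zero sets differ in at most two points, and (20) holds. Otherwise it has at least $2d-2$ sign changes, since with fewer some polynomial in $\mathcal P_{2d-3}$ would match its sign and have positive integral. The continuous part has one sign and there are no atoms inside $I$, so removing that part removes at most two sign changes.

There is thus an increasing sequence of $2d-3$ points that are alternately zeros of $p$ and of $\widetilde p$. On each side of $x$, their contribution to (20) is an alternating sum with monotone moduli, bounded by $1/\delta$. At most three other terms remain, each bounded by $1/\delta$. ∎

## VII. Proofs of the Main Results

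### A. Proof of Proposition 1

Fix a block and $x$. Put $v_j(\xi)=\sqrt{\delta/16}\,u_j(x+\delta\xi/16)$. These functions are orthonormal on an interval containing $[-16,16]$ and holomorphic for $|\xi|<16$. We prove that $\mathcal J=\{j:v_j(0)^2>\tau\}$ satisfies
$$|\mathcal J|\le C\kappa/\tau^2\qquad\text{for all }\tau>0. \tag{21}$$
The $k$th largest $u_j(x)^2$ is then at most $C\delta^{-1}\sqrt{\kappa/k}\asymp\sqrt{L/k}\,\rho_\star(x)$, as required.

Lemma 6 gives $|\mathcal J|\le C\kappa/\tau$, which implies (21) for bounded $\tau$. If $\kappa<1$ and $\mathcal J$ is nonempty, then $\tau$ is bounded. We may therefore assume that $\kappa,\tau\ge1$ and $\mathcal J\neq\emptyset$.

*1) Size of the potential.* Fix $j\in\mathcal J$ and drop the index. With $W$ from Lemma 7, write $v=\chi\psi$, where
$$\chi(\xi)=\left(W(x+\delta\xi/16)/W(x)\right)^{1/2}.$$
In the variable $\xi$ we have $\psi''+V\psi=0$ with $V=q/Z^2$ and $q\in\mathcal P_8$. After normalization, $Z$ is a product of at most five factors $1-\xi/\xi_i$, with $\xi_i$ real and $|\xi_i|\ge16$. The function $\chi^2$ is a product of these same factors raised to powers $\pm1$. Hence $|Z|\asymp|\chi|\asymp1$ for $|\xi|\le8$. By Cauchy's estimate, the first two derivatives of $\chi$ and $Z^{-2}$ are bounded on $[-2,2]$.

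Let $\mathcal M(r)=\max_{|\xi|=r}|\psi|$. Since $|\psi(0)|\ge1$, Lemma 6 gives $1\le\mathcal M(r)\le e^{C\kappa}$ for $r\le8$. By Hadamard's three-circles theorem, $\ln\mathcal M$ is convex in $\ln r$, so its slope is at most $C\kappa$ for $r\le3$. Thus $\mathcal M(r+1/\kappa)\le C\mathcal M(r)$ for $1\le r\le2$.

At a point of $|\xi|=r$ where $|\psi|=\mathcal M(r)$, Cauchy's estimate now gives $|V|=|\psi''/\psi|\le C\kappa^2$. Taking $r=1,\frac98,\dots,2$ yields nine points, pairwise at least $1/8$ apart, at which $|q|\le C\kappa^2$. Lagrange interpolation bounds every coefficient of $q$ by $C\kappa^2$. Consequently,
$$|V|,|V'|,|V''|\le\nu^2\quad\text{on }[-2,2],$$
with $\nu=C\kappa\ge1$ independent of $j$.

*2) Counting.* Since $\|\psi\|_{[-2,2]}\le C$ and $\psi(0)^2>\tau$, Lemma 8 gives
$$1\le\omega(0)\le\Omega:=C\kappa/\tau.$$
Let $J=[-\varepsilon/\Omega,\varepsilon/\Omega]$, with $\varepsilon\le1$ to be chosen. By (19), $|V|\le4\Omega^2$ on $J$. From $v''=\chi''\psi+2\chi'\psi'-\chi V\psi$ and (17),
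$$\|v''\|_J\le C(\Omega^2+|J|^{-1})\|v\|_J.$$
Let $\Pi$ be the orthogonal projection of $L_2(J)$ onto the affine functions. Taylor's formula gives
$$\|v-\Pi v\|_J\le|J|^2\|v''\|_J\le C\varepsilon\|v\|_J.$$
Fix the absolute constant $\varepsilon$ so that $C\varepsilon\le1/2$. Then (18) shows that, for every $j\in\mathcal J$,
$$\|\Pi v_j\|_J^2\ge\tfrac34\|v_j\|_J^2\ge c\tau/\Omega.$$
The $v_j$ are orthonormal and $\Pi$ has rank two, so Bessel's inequality gives $\sum_j\|\Pi v_j\|_J^2\le2$. Hence $|\mathcal J|\le C\Omega/\tau$, which is (21). ∎

### B. Proof of Proposition 2

Put $\Delta=\Theta_2-\Theta_1$ and $T(\beta)=u(\cos\beta)^2\sin\beta$, so that $u^2/\rho_0=\Delta T$. Concavity of the sine gives $\Delta\sin\beta\le2|I|$ on the belt. By (15), $u^2\le CL^2/|I|$ on $I$, and so $\Delta T\le CL^2$.

We may now assume $k=\lceil\ln(e/\lambda)\rceil\le L$. The trigonometric polynomial $T$ has degree less than $2L$, and $\int_{-\pi}^\pi|T|=2/\lambda$. Bounding its Fourier coefficients gives $|T^{(k)}|\le2Le^k(2L)^k$.

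Choose an interval $J\subset[\Theta_1,\Theta_2]$ containing $\beta$, of length $\min\{\Delta,k/(50L)\}$. On $J$, the Taylor polynomial of $T$ at $\beta$ of degree $k-1$ has error at most
$$2Le^k(2eL|J|/k)^k\le2Le^{-k}.$$
Apply (15) to this polynomial and use $\int_JT\le1$. The result is
$$T(\beta)\le Ck^2\left(|J|^{-1}+Le^{-k}\right)\le C(k^2/\Delta+kL).$$
Thus $\Delta T\le CkL$. ∎

### C. Proof of Theorem 3

Note that $\Gamma\ge1$. Write $X=X'+X''$, where $X'$ keeps the $s$ largest entries (all of them if there are fewer). Then $\|X'\|_2\le\sqrt\Gamma$ and $\|X''\|_\infty\le\sqrt{\Gamma/s}$. It suffices to treat $z$ with $\|z\|_2=1$ and $\|z\|_1\le4\sqrt s$, for which $|X\cdot z|\le5\sqrt\Gamma$.

Let $t$ range over the powers of two in $[1/4,5\sqrt\Gamma]$. There are $K\le C\ln(2\Gamma)$ such levels, and $\sum_tt^2\le34\Gamma$. We write $\mathbb P_M$ for the empirical law of the $M$ copies of $X$.

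*1) Randomizing $z$.* Fix $t$ and set $q=\lceil C\Gamma t^{-2}\ln(2\Gamma)\rceil$. The vector $z$ is a convex combination of the at most $4N$ atoms $\pm6\sqrt s\,e_k$ and $\pm6\mathrm i\sqrt s\,e_k$. Draw independent atoms $\theta_1,\dots,\theta_q$ with mean $z$. Independently, let $\theta_0=z+q^{-1/2}G$, where $G$ has independent standard Gaussian real and imaginary parts. Call the joint law $\pi_z$, and define
$$F_\theta(X)=X'\cdot\theta_0+\frac1q\sum_{i=1}^qX''\cdot\theta_i.$$
We have $|X''\cdot\theta_i|\le6\sqrt\Gamma$ for $i\ge1$. For each fixed $X$, Hoeffding's inequality and the Gaussian tail bound give
$$\pi_z\left(|F_\theta(X)-X\cdot z|>t/4\right)\le Ce^{-cqt^2/\Gamma}\le10^{-4}/\Gamma. \tag{22}$$
Let $\pi$ be the law with independent uniform atoms and $\theta_0=q^{-1/2}G$. It does not depend on $z$, and the relative entropy satisfies $\mathrm{KL}(\pi_z\|\pi)\le q\ln(4N)+q/2$.

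*2) One level.* Let $p(\theta)$ and $p_M(\theta)$ be the true and empirical probabilities that $|F_\theta(X)|>3t/4$. Since $1-(1-e^{-1})p\le e^{-p/2}$, we have $\mathbb Ee^{M(p/2-p_M)}\le1$ for each $\theta$. By Markov's inequality, with probability at least $1-\zeta/K$,
$$\int e^{M(p/2-p_M)}d\pi\le K/\zeta.$$
On this event, apply the entropy inequality $\int F\,d\pi_z\le\mathrm{KL}(\pi_z\|\pi)+\ln\int e^Fd\pi$ with $F=M(p/2-p_M)$. Together with (22), it gives, for all admissible $z$ at once,
$$\mathbb P_M(|X\cdot z|>t/2)\ge\tfrac12\mathbb P(|X\cdot z|>t)-\frac{2\cdot10^{-4}}\Gamma-\frac{2q\ln(4N)+\ln(K/\zeta)}M. \tag{23}$$

*3) Summing the levels.* With probability at least $1-\zeta$, (23) holds at every level. For $0\le r\le5\sqrt\Gamma$,
$$\sum_tt^21_{\{r>t/2\}}\le\tfrac{16}3r^2,\qquad\sum_tt^21_{\{r>t\}}\ge\tfrac14r^2-\tfrac1{64}.$$
Multiply (23) by $t^2$ and sum. Since $qt^2\le C\Gamma\ln(2\Gamma)$, condition (9) makes the last terms total at most $1/100$. Therefore
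$$\tfrac{16}3\|Az\|_2^2\ge\tfrac{15}{128}-0.0068-0.01>0.1,$$
which implies (10). ∎

### D. Proof of Theorem 4

A row $X$ of $P\Phi_1'$ satisfies $\mathbb E|X\cdot z|^2=\|z\|_2^2$ by orthonormality on $R$, and $|X_k|^2=u_k(x)^2/\rho(x)$.

Take $\rho=\rho_\star$. Suppose a set $S$ with $|S|\le s$ has $s_i$ elements in the $i$th of the $B=(2L-1)^2$ blocks. Proposition 1 and the Cauchy–Schwarz inequality give
$$\sum_{k\in S}|X_k|^2\le C\sqrt L\sum_i\sqrt{s_i}\le C\sqrt{Ls\min\{s,B\}}\le C\Gamma.$$
For $\rho=\rho_0$, Proposition 2 bounds the same sum by $C\min\{\Gamma,L^2s\}$. In both cases the bound is at most $CN^2$. Hence (14) allows us to apply Theorem 3 to $A=P\Phi_1'/\sqrt M$. Assume from now on that (10) holds.

Let $z=\widehat a_1'-a_1'$. Since $a_1'$ is feasible in (12), $\|Az\|_2\le2\epsilon$ and $\|\widehat a_1'\|_1\le\|a_1'\|_1$. Splitting the latter inequality over the $s$ largest entries of $a_1'$ and their complement yields
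$$\|z\|_1\le2\sqrt s\,\|z\|_2+2\sigma_s(a_1')_1.$$
If $\|z\|_1>4\sqrt s\|z\|_2$, this gives $\|z\|_2\le\sigma_s(a_1')_1/\sqrt s$. Otherwise (10) gives $\|z\|_2\le16\epsilon$. In either case $\|z\|_2\le\mathcal E$.

Let $f_2$ be the discarded part of $f$. As in [1], double orthogonality gives $E_{R^c}=\sum_k(1-\lambda_k)|a_k'|^2/\lambda_k$. Therefore
$$\|f_2\|_{\mathrm{SO}(3)}^2\le\frac{E_{R^c}}{1-\lambda_c},\qquad\|f_2\|_R^2\le\frac{\lambda_cE_{R^c}}{1-\lambda_c}.$$
Parts (i) and (ii) follow from
$$\|f-\widehat f\|_R^2=\|z\|_2^2+\|f_2\|_R^2,\qquad\|a-\widehat a\|_2^2=\sum_k\frac{|z_k|^2}{\lambda_k}+\|f_2\|_{\mathrm{SO}(3)}^2.$$
Finally, unitarity of the Wigner matrices gives $\sum|D_n^{\mu m}|^2=N/(8\pi^2)$ at every point. Thus $|f_2|^2\le CN\|f_2\|_{\mathrm{SO}(3)}^2$. Since $P_{jj}\le C$, part (iii) follows. ∎

### E. Proof of Theorem 5

In this proof constants may depend on $R$ and $b$, and $L$ is large.

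*1) Many RGSFs peak near each latitude.* Fix $x$ in the middle third of $I$, so that $\delta\ge|I|/3$. Take any $m=n_{\max}-d$ with $0\le d\le|I|^2n_{\max}/100$. Then $m\ge0.96\,n_{\max}$. Let $\mu$ run through the even integers with $|\mu/m-x|\le|I|/6$.

By Lemma 9(b), $S_{\mu m}(x)$ has opposite signs at the two ends of this range, with modulus at least $0.13|I|n_{\max}-2$. By Lemma 9(c), consecutive values differ by at most $21/|I|$. Hence at least $c\sqrt L$ values of $\mu$ satisfy $|S_{\mu m}(x)|\le\sqrt L$. Varying $m$ gives a family $\mathcal F_x$ of at least $c_1L^{3/2}$ distinct RGSFs.

By Lemmas 6 and 9(a), each member of $\mathcal F_x$ satisfies
$$|u(x')|\le C\sqrt L\exp\left(\sqrt L\,|x'-x|-\frac m8|x'-x|^2\right),\qquad x'\in I.$$
Thus $|u(x')|\le N^{-b-1}$ whenever $|x'-x|\ge r:=C\sqrt{\ln L/L}$.

*2) These RGSFs are well concentrated.* The weight $w$ has its maximum at $\mu/m$, at distance at least $|I|/6$ from $x_\pm$, and $(\ln w)''\le-m/2$. So $w\le e^{-cL}\max w$ on $[-1,1]\setminus I$. By (15), $\int_{-1}^1w\ge cL^{-2}\max w$. Using a constant trial polynomial, the largest concentration in the block is at least
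$$\int_Iw\Big/\int_{-1}^1w\ge1-e^{-cL}.$$

*3) Some latitude is undersampled.* Choose $K\ge c\sqrt{L/\ln L}$ disjoint intervals of radius $r$ centered in the middle third of $I$. Put $s'=\min\{s,\lfloor c_1L^{3/2}\rfloor\}$. Since $s\le N^{1/2}$, we have $s'\ge cs$. With a small enough constant in the theorem, $M<Ks'$.

One of these intervals, with center $x$, therefore contains $\cos\beta_j$ for fewer than $s'$ indices $j$. Choose $s'$ members of $\mathcal F_x$. Some combination $f$ of them with a unit coefficient vector vanishes at all those sample points. It has $\|f\|_R=1$, and at every other sample point
$$|f|\le\sqrt{s'}\,N^{-b-1}\le N^{-b}.\qquad∎$$
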